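# Local and Global Margins in Tree Decompositions of SVM Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-tree SVM divides a data space into $L$ regions and trains a Gaussian-kernel SVM on each. Its generalization error bound is governed by the sum $R$ of the local squared inverse margins, whereas that of a single SVM is governed by the global squared inverse margin $S$. Trivially $R\le LS$, and experiments have suggested that $R$ is of the order of $S$. We determine how large $R/S$ can be. First, with one feature, $R\le S$ for the tree grown by the entropy criterion and $R\le 2S$ for every tree. These bounds hold for all data and bandwidths, and both constants are optimal. Bounds independent of $L$ also hold for soft margins with a bias term. Second, with two or more features, the supremum of $R/S$ is $L$ for every tree, even if the samples of different leaves lie arbitrarily far apart. In fact, every monotone assignment of margins to the nodes can be approximated up to scale. Third, in any dimension, a large ratio is exponentially unlikely if the two labels are swapped at random on each leaf.

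**Keywords:** binary tree, margin-based theory, support vector machine, total positivity, tree decomposition

## 1. Introduction

Training a kernel support vector machine (SVM) becomes expensive as the data set grows. A common remedy is to divide the data space and solve a small problem on each part. The decision-tree SVM (DTSVM) of Chang et al. (2010) makes the division with a tree grown by the entropy criterion. It then trains a Gaussian-kernel SVM on every leaf that contains more than one label.

The leading term in their generalization error bound is proportional to a sum $R$ of costs, one for each of the $L$ leaves. With hard margins, the cost of a leaf is its squared inverse margin. The bound for an undivided SVM contains a single cost $S$ in the same place. Chang et al. point out that the effect of $L$ on the margins is difficult to predict, so they measure it. In their Table 14, where $L$ ranges from 8 to 53, the ratio $R/S$ lies between 0.3 and 2.4. Reusing the global solution on every leaf gives only $R\le LS$. We ask when decomposition is guaranteed to preserve the total cost.

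One might expect each leaf to need only its own share of the norm of the global solution. However, the functions in the Gaussian kernel space are analytic, and restricting one to an open set does not reduce its norm at all (Steinwart et al., 2006). A guarantee valid for all data must therefore exploit the fact that an SVM satisfies inequalities and need not reproduce values.

Earlier analyses of decomposition are of two types. The first, which we call *distributional*, derives learning rates from assumptions on the distribution and the cells. Meister and Steinwart (2016), Thomann et al. (2017) and Blaschzyk and Steinwart (2022) use smoothness or margin conditions. Tandon et al. (2016) assume that the local effective dimensions add up to at most a constant times the global one.

The second type, which we call *coupling* analysis, measures the interaction between cells. Hsieh et al. (2014) bound the dual suboptimality of the concatenated local solutions by $C^2/2$ times the sum of the kernel values between cells, where $C$ is the penalty factor. The closest result to ours is due to Carratino et al. (2021). They prove that
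$$\sum_{i=1}^L\|P_if\|^2\le(1+L^2\cos\theta)\|f\|^2,$$
where $P_i$ projects onto the span of the feature vectors of cell $i$, and $\theta$ is the smallest angle between two such spans. This implies $R\le(1+L^2\cos\theta)S$. Since $\cos\theta$ is at least the largest kernel value between cells, two nearby samples on opposite sides of a cut make this weaker than the trivial bound.

In this paper, we find the worst-case ratio without assumptions of either type. On the line, no cut of the entropy tree increases the total cost, and an arbitrary tree at most doubles it. The proof joins two known facts. Entropy cuts fall where the label changes (Fayyad and Irani, 1992), and inverses of Gaussian kernel matrices have a checkerboard sign pattern (Karlin, 1968; see Baxter, 1992, for its use in interpolation). For soft margins we use another argument, which divides the global solution by a linear factor.

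With two or more features, the trivial bound is optimal for every tree. The zeros of an analytic function in one small region can then force zeros everywhere else, so a single leaf can be as hard as the whole problem. We also give two settings in which this extreme behavior is excluded.

Section 2 defines the tree and the costs. Section 3 treats one feature, and Section 4 treats two or more. Section 5 concludes, and the appendices contain two analytic proofs.

## 2. The DTSVM Classifier and Its Cost

A *data set* is a finite multiset of samples $(x,y)\in\mathbb R^d\times\{-1,1\}$. It is *heterogeneous* if both labels occur and *homogeneous* otherwise. It is *consistent* if no point carries both labels.

### 2.1 The Decision Tree

A *tree* divides $\mathbb R^d$ recursively by axis-parallel cuts into cells with non-empty interiors. We write $X_v$ for the samples of a data set $X$ in the cell of node $v$, and we number the leaves $1,\dots,L$.

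For a set with $a$ positive and $b$ negative samples, let
$$E(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$
The *gain* of a cut is the value of $E$ at the parent minus its values at the two children. The *entropy tree* with *ceiling size* $\sigma$ splits every node that has at least $\sigma$ samples by a cut of largest gain, provided this gain is positive. Ties are broken by any fixed rule.

### 2.2 Local and Global Costs

Let $\mathbf H$ be the reproducing kernel Hilbert space of $k(x,x')=\exp(-\gamma\|x-x'\|^2)$, and write $k_x=k(\cdot,x)$. For $f\in\mathbf H$ and $b\in\mathbb R$, the *slack* of a sample is $\xi=\max\{0,1-y(f(x)+b)\}$.

**Definition 1** *Fix $C\in(0,\infty]$ and $p\in\{1,2\}$. The cost of a heterogeneous data set $X$ is*
$$S(X)=\min\Big(\|f\|^2+C\sum_{(x,y)\in X}\xi^p\Big).$$
*The minimum is over $f$ and $b$ (with bias), or over $f$ with $b=0$ (without bias). The case $C=\infty$ is the hard margin, in which all slacks must vanish and $X$ is assumed consistent. A homogeneous set needs no SVM and has cost $0$. Given a tree, we write*
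$$S=S(X),\qquad R=\sum_{i=1}^LS(X_i).$$

The hard margin cost without bias is the quantity in Theorem 7 of Chang et al. With $p=2$, $C=1$ and no bias, the cost is the minimum of the expression $\|f\|^2+\sum\xi^2$, which their experiments evaluate at tuned classifiers.

Adding samples cannot decrease the cost. Hence a child never costs more than its parent, and $R\le LS$.

## 3. Bounds for One Feature

Throughout this section, $d=1$. A *run* of a consistent data set is a maximal set of consecutive points with the same label.

### 3.1 Hard Margin Bounds

We begin with the location of the cuts. The following lemma is due to Fayyad and Irani (1992). We include its short proof.

**Lemma 2** *If $X$ is consistent and heterogeneous, then the largest gain is positive, and every cut that attains it lies between two runs.*

**Proof** Cutting off the first run has positive gain. Now move a cut through a run, say a positive one, so that $t$ of its samples lie on the left. The gain is a constant minus $E(a+t,b)+E(a'-t,b')$, where $b+b'>0$. The function $E(\cdot,b)$ is zero if $b=0$ and strictly concave otherwise. The gain is therefore strictly convex in $t$, so a cut inside the run is worse than one of the two ends. Each end either lies between runs or is the trivial cut, whose gain is zero. ■

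The next lemma shows that, at such cuts, the leaves can share the squared norm of a classifier without losing any margin.

**Lemma 3** *Let $f\in\mathbf H$ satisfy $yf(x)>0$ on $X$. Suppose that $X$ is divided into consecutive blocks $X_1,\dots,X_L$, each a union of runs. Then there are $g_1,\dots,g_L\in\mathbf H$ such that*
$$yg_i(x)\ge yf(x)\ \text{ on }X_i,\qquad\sum_{i=1}^L\|g_i\|^2\le\|f\|^2 .$$

**Proof** Let $g_i$ have the least norm subject to the stated inequalities. By the Karush–Kuhn–Tucker conditions, $g_i=\sum_j\alpha_jy_jk_{x_j}$, where the sum is over $X_i$, each $\alpha_j\ge0$, and $g_i(x_j)=f(x_j)$ whenever $\alpha_j>0$. Consequently,
$$\langle f,g_i\rangle=\|g_i\|^2. \tag{1}$$

Number the runs of $X$ from left to right. Let $u_r$ be the average of the $k_{x_j}$ over run $r$, with weights proportional to $\alpha_j$. If these coefficients all vanish, use equal weights. Then $g_i$ lies in the span of the $u_r$ that belong to block $i$. Let $\Pi_i$ be the orthogonal projection onto this span. By (1) and the Cauchy–Schwarz inequality, $\|g_i\|\le\|\Pi_if\|$.

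The Gaussian kernel is strictly totally positive: $\det[k(s_a,t_b)]_{a,b\le q}>0$ whenever $s_1<\dots<s_q$ and $t_1<\dots<t_q$ (Karlin, 1968). Let $K=[\langle u_r,u_s\rangle]$. Because the runs are ordered, multilinearity expresses every minor of $K$ as an average of such determinants. All minors of $K$ are thus positive. By Cramer's rule, $(K^{-1})_{rs}$ has sign $(-1)^{r+s}$.

The number $w_r=\langle f,u_r\rangle$ has the sign of the label of run $r$, and these signs alternate. Hence
$$w_r(K^{-1})_{rs}w_s\ge0\qquad\text{for all }r,s. \tag{2}$$
Let the subscript $[i]$ denote the subvector or principal submatrix indexed by the runs of block $i$. Then
$$\|f\|^2\ \ge\ w^{\mathsf T}K^{-1}w\ \ge\ \sum_iw_{[i]}^{\mathsf T}(K^{-1})_{[i]}w_{[i]}\ \ge\ \sum_iw_{[i]}^{\mathsf T}(K_{[i]})^{-1}w_{[i]}\ =\ \sum_i\|\Pi_if\|^2 .$$
The first inequality compares $f$ with its projection onto the span of all the $u_r$. The second discards terms that are non-negative by (2). The third holds because $(K^{-1})_{[i]}$ is the inverse of a Schur complement, which is at most $K_{[i]}$ in the positive semidefinite order. ■

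Together, the two lemmas yield our first main result.

**Theorem 4** *Let $d=1$ and $\gamma>0$, and use the hard margin cost without bias.*

1. *If a node $v$ of the entropy tree has children $u$ and $u'$, then $S(X_u)+S(X_{u'})\le S(X_v)$. In particular, $R\le S$, and $R$ is a non-decreasing function of the ceiling size.*
2. *For an arbitrary tree, $R\le2S$.*
3. *Neither constant can be reduced.*

**Proof** For the first statement, apply Lemma 3 to the SVM solution on $X_v$. Lemma 2 shows that the two children are unions of runs.

For the second, let $f$ be the global solution. Discard the homogeneous leaves and renumber the others from left to right. Form a data set from the odd-numbered leaves. Whenever the last label of $X_i$ equals the first label of $X_{i+2}$, insert a sample of $X_{i+1}$ with the opposite label, as a block of its own. The label now changes at every cut. By Lemma 3, the odd-numbered leaves cost at most $\|f\|^2$ in total. The same holds for the even-numbered leaves.

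For the third, fix a data set of $n$ distinct points whose leaves are all heterogeneous. As $\gamma\to\infty$, the kernel matrix tends to the identity, so $R$ and $S$ both tend to $n$.

To approach the constant 2, place cuts at $\Delta,2\Delta,\dots,(L-1)\Delta$. Give leaf $i$ the two samples
$$\big((i-1)\Delta+\eta,\ (-1)^{i-1}\big),\qquad\big(i\Delta-\eta,\ (-1)^i\big).$$
Each leaf costs at least 2, because $\|k_x-k_{x'}\|^2\le2$. As $\Delta\to\infty$ and $\eta\to0$, the function $f=\sum_{j=0}^L(-1)^jk_{j\Delta}$ satisfies $yf(x)\to1$ at every sample, and $\|f\|^2\to L+1$. Thus $\liminf R/S\ge2L/(L+1)$. ■

Since Lemma 3 increases no slack, the bounds $R\le S$ and $R\le2S$ also hold for soft margins without bias whenever the global solution has $yf(x)>0$ on all samples. The second bound allows any cuts, so it applies to each binary subproblem of a multiclass tree.

We next record a consequence for the test error. With only $R\le LS$, the same argument would give a bound of order $L\beta^2/n$.

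**Corollary 5** *Suppose that $yf(x)\ge1$ almost surely for some $f\in\mathbf H$ with $\|f\|\le\beta$. Fix a partition of the line into $L$ intervals and draw $n$ independent samples. Use a hard margin SVM without bias on each heterogeneous leaf, the common label on each other non-empty leaf, and any label on empty leaves. Then the expected generalization error is at most $2(\beta^2+L)/(n+1)$.*

**Proof** The expected error equals the expected fraction of leave-one-out errors among $n+1$ samples. At most $2L$ samples are the only representatives of their label in their leaf. Any other leave-one-out error is made by a local SVM.

For a hard margin SVM without bias and with $k(x,x)=1$, a leave-one-out error has dual coefficient at least 1 (Jaakkola and Haussler, 1999). The dual coefficients on leaf $i$ add up to $S(X_i)$. There are therefore at most $R+2L\le2\beta^2+2L$ errors. ■

### 3.2 Soft Margin Bounds

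When some samples are misclassified, we must also bound the local functions from above in order to control the slacks. We do so by dividing out a zero, a familiar operation in Hilbert spaces of entire functions (de Branges, 1968).

For the next two lemmas, we rescale the line so that $\gamma=1/2$. The first lemma is proved in Appendix A.

**Lemma 6** *For $f\in\mathbf H$ and $z\in\mathbb R$, the function $D_zf(x)=(f(x)-f(z))/(x-z)$ belongs to $\mathbf H$, and $\|D_zf\|\le\|f\|$.*

**Lemma 7** *Let $X$ lie in an interval of length $A$, and let a tree divide it into leaves $X_i$. For every pair $(f,b)$, there are pairs $(g_i,b_i)$ such that*
$$\sum_i\|g_i\|^2\le(3+12A)\|f\|^2,$$
*and the slack of each sample of $X_i$ under $(g_i,b_i)$ is at most twice its slack under $(f,b)$.*

**Proof** Put $h=f+b$ and ignore empty leaves. Let $I_i$ be the smallest closed interval that contains the points of $X_i$, and let $\ell_i$ be its length. These intervals are disjoint.

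If $h$ has no zero in $I_i$, take $g_i=0$ and let $b_i$ be the sign of $h$ on $I_i$. Each new slack is 0 or 2, and in the latter case the old slack exceeds 1.

Call the other leaves *active*, and fix a zero $z_i\in I_i$ of $h$ for each of them. Among the zeros $z_j$, $j\ne i$, at distance at least $\ell_i$ from $I_i$, choose a nearest one. Call it $z$, and call its distance $t_i$. If there is none, put $t_i=\infty$.

If $t_i\ge1/2$, keep $(f,b)$ on leaf $i$. Otherwise, take $b_i=0$ and
$$g_i(x)=\pm(t_i+\ell_i)D_zf(x)=\pm\frac{t_i+\ell_i}{x-z}\,h(x),$$
using the sign of $x-z$ on $I_i$. The factor that multiplies $h$ lies in $[1,2]$ on $I_i$, so the slacks at most double. In both cases, Lemma 6 gives
$$\|g_i\|^2\le\min\{1,4t_i^2\}\,\|f\|^2 .$$

We now count the active leaves with $t_i>\tau$. Take four of them, numbered $1,2,3,4$ from left to right, and suppose that $z_4-z_1\le\tau$. The distance from $z_4$ to $I_2$ is less than $t_2$, so by the definition of $t_2$ it is less than $\ell_2$. As $I_3$ lies between $I_2$ and $z_4$, we get $\ell_3<\ell_2$. The same argument for $z_1$ and $I_3$ gives $\ell_2<\ell_3$, a contradiction.

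It follows that at most $3+3A/\tau$ active leaves have $t_i>\tau$. Summing over the active leaves,
$$\sum_i\min\{1,4t_i^2\}=\int_0^1\#\{i:t_i>\sqrt s/2\}\,ds\le\int_0^1\Big(3+\frac{6A}{\sqrt s}\Big)ds=3+12A .\qquad■$$

**Theorem 8** *Let $d=1$, and use the cost with bias, for any $\gamma$, $C$ and $p$. For every tree and every data set in $[0,1]$,*
$$R\le(4+17\sqrt\gamma)\,S .$$
*Moreover, there is an absolute constant $c$ such that, for every tree and every data set in $\mathbb R$,*
$$R\le c\sqrt{\log(2+S)}\;S .$$

**Proof** Rescale so that the kernel parameter is $1/2$, and let $(f,b)$ be the global solution. The first bound follows from Lemma 7 with $A=\sqrt{2\gamma}$, since $2^p\le4$ and $12\sqrt2<17$.

For the second, let $\kappa(x)=(2/\pi)^{1/4}e^{-x^2}$. Since $(\kappa*\kappa)(x)=e^{-x^2/2}$, convolution with $\kappa$ is an isometry from $L^2(\mathbb R)$ onto $\mathbf H$. Write $f=\kappa*\psi$, and put $r=\sqrt{\log(3+2\|f\|)}$.

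Make each leaf with $\ell_i>r$ a group by itself. Group the other leaves according to which interval $[jr,(j+1)r)$ contains the left end of $I_i$. Each group of the second kind spans a length of at most $2r$.

For a group $J$, let $\psi_J$ equal $\psi$ within distance $r$ of the interval spanned by $J$, and zero elsewhere. Put $f_J=\kappa*\psi_J$. A point lies within distance $r$ of at most three groups of the first kind and four of the second. Hence $\sum_J\|f_J\|^2\le7\|f\|^2$. On the interval spanned by $J$,
$$|f-f_J|\le\|f\|\Big(\int_{|t|>r}\kappa(t)^2dt\Big)^{1/2}\le\|f\|e^{-r^2}\le\tfrac12 .$$
The pair $(2f_J,2b)$ therefore at most doubles the slacks in $J$.

Use this pair directly on groups of the first kind, and apply Lemma 7 to it on the others. The squared norms add up to at most $28(3+24r)\|f\|^2$, and the slacks at most quadruple. Since $\|f\|^2\le S$, the bound follows. ■

## 4. Two or More Features

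If the leaves are very thin parallel slabs, they can hold nearly identical copies of one problem, and then $R$ is close to $LS$. One might hope to prevent this with wide or well-separated leaves. We show that no choice of leaves does so.

### 4.1 Every Monotone Assignment of Costs Occurs

The main tool is a function that can be pinned down from any one of $L$ prescribed regions. Its construction is given in Appendix B. We write $\partial_e$ for the derivative in direction $e$.

**Lemma 9** *Let $d\ge2$ and $0<\varepsilon<1$. Let $U_1,\dots,U_L\subseteq\mathbb R^d$ be open, and let $W$ be a finite set that meets each $U_i$. Then there are a unit vector $e$ with no zero coordinate, a function $f\in\mathbf H$ of norm 1, and finite sets $Y_i\subset U_i\setminus W$ with the following properties.*

1. *On $W$, we have $f=0$ and $\partial_ef>0$. On each $Y_i$, we have $f=0$ and $\nabla f\ne0$.*
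2. *If $g\in\mathbf H$, $b\in\mathbb R$, and $g+b$ vanishes on at least one of the sets $Y_i$, then*
$$\|g\|\ge(1-\varepsilon)\frac{\partial_eg(w)}{\partial_ef(w)}\qquad\text{for all }w\in W .$$

**Theorem 10** *Let $d\ge2$. Fix any $\gamma$, $C$ and $p$, with or without bias, and any tree. Assign numbers $s_v>0$ to the nodes so that no child has a larger number than its parent. For every $\varepsilon>0$, there are a data set $X$ and a number $\lambda>0$ such that*
$$(1-\varepsilon)\lambda s_v\le S(X_v)\le(1+\varepsilon)\lambda s_v\qquad\text{for every node }v .$$
*The following requirements can be met at the same time.*

1. *The inequalities persist when any number of copies of a prescribed consistent data set $X^0$ are added to $X$.*
2. *If all $s_v$ are equal, then $X$ lies in the union of prescribed non-empty open subsets $U_i$ of the leaves.*

*In particular, the supremum of $R/S$ is $L$ for every tree.*

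**Proof** For each leaf $i$, take a non-empty open subset $U_i$ of its cell and a point $w_i\in U_i$. For each internal node $v$, take a point $w_v$ on its cut and in the interior of its cell. Choose these points distinct from one another and from the points of $X^0$. Let $W$ consist of all the $w_v$ and all the points of $X^0$. Apply Lemma 9 with a small parameter $\varepsilon'$.

We say that node $v$ *owns* $w_v$, and that leaf $i$ also owns the points of $Y_i$. For each point $x$ with owner $u$, choose a vector $a_x$ such that
$$\langle a_x,\nabla f(x)\rangle=s_u^{-1/2},$$
taking $a_x$ parallel to $e$ when $x=w_u$. Let $X$ consist of the pairs of samples
$$(x+\eta a_x,\ +1),\qquad(x-\eta a_x,\ -1).$$
For small $\eta>0$, both samples lie in the cell of $u$. If $u$ is internal, its cut separates them, because $e$ has no zero coordinate. Thus $X_v$ contains the whole pair exactly when $u$ is $v$ or a descendant of $v$. We first estimate the hard margin costs as $\eta\to0$.

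*Upper bound.* At both samples of a pair owned by $u$, Taylor's formula gives
$$y\,\frac{\sqrt{s_v}}{\eta}f=\sqrt{s_v/s_u}+O(\eta).$$
This is positive for small $\eta$, and it is at least $1-O(\eta)$ if $X_v$ contains the whole pair.

Gaussian kernel matrices at distinct points are invertible, so we can choose $\psi\in\mathbf H$ with the following values:

- zero at the center of each pair wholly contained in $X_v$;
- the label of the retained sample at the center of each pair with exactly one sample in $X_v$;
- the given label at each point of $X^0$.

Only finitely many patterns of values are possible, so $\|\psi\|$ can be bounded independently of $\eta$. The function $g=\sqrt{s_v}f/\eta+\psi$ satisfies $yg\ge1-O(\eta)$ on $X_v\cup X^0$. Hence
$$\limsup_{\eta\to0}\eta^2S(X_v)\le s_v ,$$
even without bias and with $X^0$ included.

*Lower bound.* It suffices to treat the cost with bias and without $X^0$. Let $(g_\eta,b_\eta)$ be $\eta$ times an optimal solution on $X_v$. By the upper bound, $\|g_\eta\|$ is bounded. Also $|b_\eta|\le\|g_\eta\|$, because $g_\eta+b_\eta$ takes both signs.

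Take a sequence $\eta\to0$ along which $\|g_\eta\|$ tends to its lower limit, $g_\eta$ converges weakly to some $g$, and $b_\eta\to b$. Values and derivatives at a point are bounded functionals on $\mathbf H$, and the second derivatives of the $g_\eta$ are uniformly bounded. For a whole pair in $X_v$, the constraints
$$\pm\big(g_\eta(x\pm\eta a_x)+b_\eta\big)\ge\eta$$
therefore imply $g(x)+b=0$ and $\langle a_x,\nabla g(x)\rangle\ge1$.

In particular, $g+b$ vanishes on $Y_i$ for each leaf $i$ in the subtree of $v$, and $\partial_eg(w_v)\ge\sqrt{s_v}\,\partial_ef(w_v)$. Lemma 9 now gives
$$\liminf_{\eta\to0}\eta^2S(X_v)\ge\|g\|^2\ge(1-\varepsilon')^2s_v .$$

Fixing $\varepsilon'$ and then $\eta$ small enough proves the hard margin case, with $\lambda=\eta^{-2}$. If all $s_v$ are equal, omit the pairs owned by internal nodes. The upper bound is unaffected, and each node inherits the lower bound from a leaf.

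For finite $C$, repeat every sample of $X$ exactly $M$ times. The cost is at most the hard margin cost, so the optimal slacks tend to zero as $M\to\infty$. Rescaling the optimal solution by $1+o(1)$ then removes all slacks. The cost thus tends to the hard margin cost, and a large $M$ completes the proof. ■

The tree in Theorem 10 is fixed before the data. Letting the entropy criterion choose it does not help.

**Corollary 11** *Let $d\ge2$, and fix any of the costs in Definition 1. For all $L$ and $\varepsilon>0$, there are a data set and a ceiling size whose entropy tree has $L$ leaves and satisfies $R\ge(L-\varepsilon)S>0$.*

**Proof** Let $X^0$ consist of the diagonal points $(j,\dots,j)$ for $1\le j\le2L$, where points $2i-1$ and $2i$ have label $(-1)^i$. Apply Theorem 10 with all $s_v=1$, with $U_i=(2i-1,2i)^d$, and with any $L$-leaf tree that separates the closures of these cubes. Add $M$ copies of $X^0$ and set $\sigma=3M$. Call the samples in the closure of $U_i$ cluster $i$.

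Consider a node made of two or more consecutive clusters. It has at least $4M$ samples. As $M\to\infty$, the gain of each of its finitely many splits, divided by $M$, tends to the gain of the induced split of its points in $X^0$. By Lemma 2, for large $M$ every best cut has positive gain and falls between two runs of $X^0$. Such a cut leaves all clusters intact. A single cluster has fewer than $3M$ samples, so the leaves are exactly the clusters. ■

### 4.2 Further Discussion

The construction above uses very small margins and coordinates the labels across leaves. The next two propositions explain the role of each.

First, on a regular grid the worst ratio is $L^{1-1/d}$ up to a factor of $\log(2+S)$.

**Proposition 12** *Divide $[0,1]^d$ into $L=m^d$ equal cubes, and use the hard margin cost without bias. Every data set in $[0,1]^d$ satisfies*
$$R\le c\,L^{1-1/d}\,S\log(2+S),$$
*where $c$ depends only on $\gamma$ and $d$. There is also a data set with $0<S\le cm^2$ and $R\ge e^{-2\gamma d}L^{1-1/d}S$.*

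**Proof** Write the global solution as $F(x)e^{-\gamma\|x\|^2}$, so that $yF(x)\ge1$ on the data. Let $P$ be the Taylor polynomial of $F$ of degree $q$. After rescaling, formula (3) in Appendix B and the Cauchy–Schwarz inequality give
$$|F-P|^2\le S\sum_{j>q}\frac{(2\gamma d)^j}{j!}\qquad\text{on }[0,1]^d .$$
For some $q=O(\log(2+S))$, this is less than 1. The zero set of $P$ then meets every heterogeneous cube.

For a non-zero polynomial of degree at most $q$, the $\rho$-neighborhood of its zeros in $[0,1]^d$ has volume $O\big(\sum_{j=1}^d(q\rho)^j\big)$ (Wongkew, 1993). Taking $\rho=\sqrt d/m$ shows that $O(qm^{d-1})$ cubes are heterogeneous when $q\le m$. This count is trivial when $q>m$. Each cube costs at most $S$, which proves the upper bound.

For the example, take the $m^{d-1}$ cubes of one layer perpendicular to the first axis. In each, put a sample with label $\pm1$ at displacement $\pm\eta$ from the center along that axis, where $\eta=1/(4m)$. Since $\|k_x-k_{x'}\|^2\le8\gamma\eta^2$ for such a pair, each cube costs at least $1/(2\gamma\eta^2)$.

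If $z$ is one of the centers, the function $f(x)=(x_1-z_1)k_z(x)$ has squared norm $1/(2\gamma)$ and satisfies $yf(x)\ge\eta e^{-\gamma d}$ on the data. Thus $S\le e^{2\gamma d}/(2\gamma\eta^2)$. ■

By Theorems 4 and 10, the logarithm in Proposition 12 can be replaced by a constant exactly when $d=1$.

Second, a large ratio requires coordinated labels. Swapping the two labels on a leaf does not change its cost, and an averaging argument shows that most swaps make the ratio small.

**Proposition 13** *Fix any dimension, tree, data set and cost. Multiply the labels on leaf $i$ by $\epsilon_i$, where the $\epsilon_i$ are independent uniform signs, and let $S_\epsilon$ be the resulting global cost. Then*
$$R\le\mathbb E\,S_\epsilon,\qquad\Pr[R>tS_\epsilon]\le2e^{-t/2}\quad\text{for all }t\ge1 .$$

**Proof** Discard the homogeneous leaves, which preserves $R$ and cannot increase $S_\epsilon$. Let $(g_i,b_i)$ solve the problem on leaf $i$, and let $\Lambda_i(f,b)\in[0,\infty]$ be its slack penalty. This penalty is convex, so optimality gives
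$$\Lambda_i(f,b)\ge\Lambda_i(g_i,b_i)-2\langle g_i,f-g_i\rangle=S(X_i)+\|g_i\|^2-2\langle g_i,f\rangle .$$
After the swap, the same inequality holds with $\epsilon_ig_i$ in place of $g_i$.

Put $g=\sum_i\epsilon_ig_i$ and $V=\sum_i\|g_i\|^2$. Since the penalties are non-negative, for $0<\theta\le1$ we have
$$S_\epsilon\ge\min_f\big\{\|f\|^2+\theta(R+V-2\langle g,f\rangle)\big\}=\theta(R+V)-\theta^2\|g\|^2 .$$
Taking $\theta=1$ and using $\mathbb E\|g\|^2=V$ proves the first claim. Taking $\theta=1/t$ shows that $R\le tS_\epsilon$ whenever $\|g\|^2\le tV$. Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5) gives $\Pr[\|g\|^2>tV]\le2e^{-t/2}$. ■

## 5. Conclusion

We have determined the worst-case ratio between the total local cost and the global cost of a hard margin Gaussian SVM without bias. It is 1 for entropy trees on the line, 2 for arbitrary trees on the line, and $L$ for every tree with two or more features. The agreement between $R$ and $S$ observed by Chang et al. (2010) therefore reflects properties of their data. In their dimensions, neither the entropy criterion nor the shape of the leaves can guarantee it. Since $R$ enters an upper bound, a large ratio does not by itself imply a large test error.

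For the cost with bias on the line, our bounds do not depend on $L$, but they grow with $\gamma$ or, very slowly, with $S$. We do not know whether an absolute constant suffices in that case.

## Appendix A. Proof of Lemma 6

By translation invariance, we may take $z=0$. For $\gamma=1/2$, the functions in $\mathbf H$ have the representation
$$f(x)=\int\phi(\omega)e^{i\omega x}d\omega,\qquad\|f\|^2=\sqrt{2\pi}\int|\phi(\omega)|^2e^{\omega^2/2}d\omega .$$
Suppose first that $\phi$ is continuous with compact support. Since $(e^{i\omega x}-1)/x=i\int_0^\omega e^{itx}dt$, we have $D_0f(x)=i\int u(t)e^{itx}dt$, where
$$u(t)=\int_t^\infty\phi\quad(t>0),\qquad u(t)=-\int_{-\infty}^t\phi\quad(t<0).$$
On each half-line, $u'=-\phi$ and
$$|u'+tu|^2e^{t^2/2}=\big(|u'|^2-|u|^2\big)e^{t^2/2}+\big(t|u|^2e^{t^2/2}\big)' .$$
The last term integrates to zero on each half-line. Hence $\int|u|^2e^{t^2/2}dt\le\int|\phi|^2e^{t^2/2}dt$, which is the required inequality.

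Such functions $f$ are dense in $\mathbf H$, and convergence in $\mathbf H$ implies pointwise convergence. The result therefore extends to all $f\in\mathbf H$. ■

## Appendix B. Proof of Lemma 9

Rescale so that $\gamma=1/2$. The space $\mathbf H$ consists of the functions $g(x)=G(x)e^{-\|x\|^2/2}$, where $G(z)=\sum_\alpha c_\alpha z^\alpha$ is entire on $\mathbb C^d$, has real coefficients, and satisfies
$$\|g\|^2=\sum_\alpha\alpha!\,c_\alpha^2=\pi^{-d}\int_{\mathbb C^d}|G(z)|^2e^{-\|z\|^2}dz<\infty \tag{3}$$
(Bargmann, 1961; Steinwart et al., 2006). We also write $\|G\|$ for this norm. Every $g\in\mathbf H$ tends to zero at infinity in $\mathbb R^d$, being a uniform limit of finite combinations of the $k_x$.

**The function.** Choose distinct points $w_i'\in U_i\setminus W$, and call their set $W'$. Let $N=|W\cup W'|$. The norm is invariant under rotations. After a generic rotation, the points of $W\cup W'$ have distinct first coordinates and distinct last coordinates, and the last basis vector $e$ has no zero coordinate in the original system. We work in the rotated coordinates.

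For a large integer $m$, define
$$P(x)=(x_1\cdots x_{d-1})^m+x_d+a(x_1),\qquad Q(x)=x_d^m+x_1+c(x_d).$$
Here $a$ and $c$ are the interpolation polynomials of degree less than $N$ for which
$$(P,Q)=(0,1)\ \text{ on }W,\qquad(P,Q)=(1,0)\ \text{ on }W'.$$
The interpolation nodes do not depend on $m$, so the coefficients of $a$ and $c$ are $O(B^m)$ for some constant $B\ge1$. Put
$$F=PQ,\qquad f(x)=F(x)e^{-\|x\|^2/2}/\|F\| .$$
On $W$, we have $F=0$ and $\partial_eF=1$. Thus $f=0$ and $\partial_ef>0$ there.

We need two estimates as $m\to\infty$. The polynomial $F-(z_1\cdots z_d)^m$ has a bounded number of monomials, with coefficients $O(B^{2m})$. In each monomial, all exponents are at most $m+N$, and at least one is at most $N$. By (3), its squared norm is $O\big(B^{4m}((m+N)!)^{d-1}\big)=o((m!)^d)$. Therefore
$$\|F\|^2=(1+o(1))(m!)^d. \tag{4}$$
Next, let $T=\{z:\sqrt m/2\le|z_j|\le2\sqrt m\text{ for all }j\}$. On $T$, the first terms of $P$ and $Q$ have modulus at least $(\sqrt m/2)^m$, while the other terms are $O(B^mm^{N})$. Hence
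$$|F(z)|=(1+o(1))\,|z_1\cdots z_d|^m\quad\text{uniformly on }T. \tag{5}$$

**Vanishing in one region forces divisibility.** Let
$$Z_i=\{x\in U_i\setminus W:f(x)=0,\ \nabla f(x)\ne0\}.$$
The set $\{P=0\}$ is the graph of a polynomial $x_d=\chi(x_1,\dots,x_{d-1})$. Likewise, $\{Q=0\}$ is a polynomial graph over $(x_2,\dots,x_d)$. Near a point of $W\cap U_i$, the set $Z_i$ contains a relatively open piece of the first graph. Near $w_i'$, it contains a relatively open piece of the second, on which $P\ne0$.

Suppose that $g+b$ vanishes on $Z_i$. The real-analytic function $x'\mapsto g(x',\chi(x'))+b$ vanishes on a non-empty open subset of $\mathbb R^{d-1}$, and hence everywhere. Letting $\|x'\|\to\infty$ gives $b=0$.

The entire function $z'\mapsto G(z',\chi(z'))$ now vanishes on $\mathbb R^{d-1}$, and so on $\mathbb C^{d-1}$. Expanding $G$ in powers of $z_d-\chi(z')$ shows that $G=PG_1$ with $G_1$ entire. The function $G_1$ vanishes on the piece of the second graph, so the same argument divides it by $Q$. Thus
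$$G=F\Psi\qquad\text{for an entire function }\Psi .$$
Since $F$ vanishes on $W$, it follows that
$$\frac{\partial_eg(w)}{\partial_ef(w)}=\Psi(w)\|F\|\qquad(w\in W). \tag{6}$$

**Divisibility forces a large norm.** The function $|\Psi|^2$ is subharmonic in each variable. If $r_j>|w_j|$ for all $j$, Poisson's inequality gives
$$|\Psi(w)|^2\le\prod_{j=1}^d\frac{r_j+|w_j|}{r_j-|w_j|}\cdot M(r),$$
where $M(r)$ is the mean of $|\Psi|^2$ over the torus $\{|z_j|=r_j\text{ for all }j\}$. For tori in $T$ and $w\in W$, the product is $1+o(1)$ uniformly.

Restrict the integral in (3) to $T$, use (5), and substitute $t=r_j^2$ in each variable. This yields
$$\|g\|^2\ge(1-o(1))\,|\Psi(w)|^2\Big(\int_{m/4}^{4m}t^me^{-t}dt\Big)^d .$$
The integral is $(1-o(1))m!$, by Chebyshev's inequality for the gamma distribution. None of the error terms depends on $g$. By (4) and (6), we can therefore fix $m$ so large that
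$$\|g\|\ge(1-\varepsilon/2)\frac{\partial_eg(w)}{\partial_ef(w)}\qquad(w\in W) \tag{7}$$
whenever $g+b$ vanishes on some $Z_i$.

**Finitely many zeros suffice.** Fix $i$ and a dense sequence in $Z_i$. Suppose that no initial segment of this sequence can serve as $Y_i$. Then, for each $n$, there are $g_n$, $b_n$ and $w^{(n)}\in W$ such that $g_n+b_n$ vanishes at the first $n$ points and, after scaling,
$$\partial_eg_n(w^{(n)})=\partial_ef(w^{(n)}),\qquad\|g_n\|<1-\varepsilon .$$
Evaluation at the first point gives $|b_n|\le1$.

Pass to a subsequence on which $w^{(n)}$ equals a fixed $w$, $b_n\to b$, and $g_n\to g$ weakly. By continuity, $g+b$ vanishes on all of $Z_i$. Moreover, $\partial_eg(w)=\partial_ef(w)$ and $\|g\|\le1-\varepsilon$. This contradicts (7), so a suitable finite set $Y_i\subset Z_i$ exists. ■
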